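# Can Any Averaging Protocol Regularize Differently from Local SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD averages all workers at once, whereas decentralized training may average any of them, with any weights, at any time. Gu et al. (2023) showed that local steps add a drift along the manifold of minimizers, shaped by one scalar function $\psi$ of the Hessian eigenvalues. We ask which other drifts become available when the communication pattern is arbitrary, and find that only mixtures of the Local SGD drifts do. Our results are (i) an exact decomposition of the way any sequence of doubly stochastic matrices retains disagreement into rounds of Local SGD; (ii) a simulation theorem: every such protocol with mixing time $\tau\ll\eta^{-2}$ has a Local SGD schedule, independent of the loss and using no more links, that follows its trajectory on the same minibatches for $\Theta(\eta^{-2})$ steps within $\tilde O(\sqrt{\eta+\eta^2\tau})$; and (iii) a classification of the Slow SDEs of periodic protocols. In this classification, a constant period gives the strongest drift for a given consensus distance and the weakest for a given communication budget.

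## 1 Introduction

Data-parallel training minimizes $\mathcal L(\theta)=\mathbb E_\xi[\ell(\theta;\xi)]$ over $\theta\in\mathbb R^d$ with $K\ge2$ workers that start at a common point $\theta_0$. Many methods for doing so have the form
$$
\theta_{k,t+1}=\sum_{l=1}^K(M_t)_{kl}\,(\theta_{l,t}-\eta g_{l,t}),\qquad 
g_{l,t}=\frac1{B_{\rm loc}}\sum_{i=1}^{B_{\rm loc}}\nabla\ell(\theta_{l,t};\xi_{l,t,i}).\tag{1}
$$
The samples are i.i.d., $B=KB_{\rm loc}$ is the global batch size, and each $M_t$ is a doubly stochastic matrix fixed in advance. We call $(M_t)_{t\ge0}$ an *averaging protocol*.

Let $J=\mathbf 1\mathbf 1^\top/K$. Parallel SGD has $M_t=J$ throughout. *Local SGD* cuts time into rounds, and uses $J$ at the last step of each round and $I$ otherwise. We call the list of round lengths its *schedule*. Decentralized SGD (Lian et al., 2017), hierarchical averaging and pairwise gossip use other matrices, which need not be symmetric or commute.

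Communication affects which minimizer is found. Lin et al. (2020) observed that local steps can improve test accuracy. Gu et al. (2023) explained this through a *Slow SDE* on the manifold of minimizers, valid for $\Theta(\eta^{-2})$ steps. Rounds of length $H$ add a drift in which the noise component attached to the Hessian eigenvalues $\lambda_i,\lambda_j$ has weight
$$
(K-1)\,\psi\big(\eta H(\lambda_i+\lambda_j)\big),\qquad \psi(x)=1-\frac{1-e^{-x}}x,\quad\psi(0)=0 .
$$
They proposed using Slow SDEs to design better distributed methods. The communication pattern is a natural place to look, since Local SGD uses just two matrices out of a polytope of dimension $(K-1)^2$. *Which implicit biases can the other matrices produce? Is any of them out of reach for Local SGD?*

**Our Contributions.** We show that none is, in the small learning rate regime.

1. In Section 2, we attach a *memory kernel* to each protocol and prove that it is exactly a convex combination of Local SGD kernels. No symmetry, stationarity or connectivity is needed.
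2. In Section 3.2, we construct from the matrices a deterministic Local SGD schedule that reproduces the whole trajectory of the protocol. The same schedule works for every loss satisfying our assumptions.
3. In Section 3.3, we classify the Slow SDEs of periodic protocols. They arise by averaging $\psi(\eta Hx)$ over a unique, explicit distribution of $H$.
4. In Section 4, we show that a constant period is extremal among these protocols in two opposite senses.

Earlier Slow SDEs for Local SGD concern full synchronization at a constant period (Gu et al., 2023; 2024). Earlier descriptions of the sharpness bias of gossip concern a single step or a frozen Hessian (Zhu et al., 2023; Wang & Johansson, 2026). See Appendix A for a comparison.

## 2 What Does an Averaging Protocol Remember?

### 2.1 The Memory Kernel

Write $M_{t,s}=M_{t-1}\cdots M_s$, with $M_{s,s}=I$.

**Definition 2.1.** The *memory kernel* of a protocol and its *lag profile* are
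$$
S(s,t)=\frac{\|M_{t,s}-J\|_F^2}{K-1}\quad(0\le s\le t),\qquad \Lambda(n,u)=\sum_{t=u}^{n-1}S(t-u,t).
$$
The protocol has *mixing time* $\tau\in\mathbb N$ if $\|M_{t+\tau,t}-J\|_2\le\frac12$ for all $t$.

We have $S(t,t)=1$. Since $(M-J)(M'-J)=MM'-J$ for doubly stochastic $M,M'$, a mixing time $\tau$ gives
$$
S(s,t)\le\|M_{t,s}-J\|_2^2\le4^{-\lfloor(t-s)/\tau\rfloor}.\tag{2}
$$
For Local SGD, $S(s,t)$ is $1$ when $s$ and $t$ belong to the same round and $0$ otherwise.

The kernel measures how much of the disagreement created at step $s$ survives until time $t$. For example, take a quadratic loss with Hessian $A$ and additive per-sample noise of covariance $\Sigma$. Unrolling (1) shows that the empirical covariance of the workers at time $t$ has expectation
$$
\frac{\eta^2(K-1)}B\sum_{u=1}^tS(t-u,t)\,(I-\eta A)^{u-1}\Sigma\,(I-\eta A)^{u-1}.\tag{3}
$$

We measure communication in *link uses*. Step $t$ uses the link $\{k,l\}$, $k\ne l$, if $(M_t)_{kl}+(M_t)_{lk}>0$. A synchronization of Local SGD is charged $K-1$ link uses, because it can be done by summing up a spanning tree and broadcasting back.

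### 2.2 Key Property: Every Kernel Is a Mixture of Local SGD Kernels

Contractions $X,Z$ and an arbitrary matrix $Y$ satisfy
$$
\|Y\|_F^2-\|XY\|_F^2-\|YZ\|_F^2+\|XYZ\|_F^2=\operatorname{tr}\big[(I-X^\top X)\,Y(I-ZZ^\top)Y^\top\big]\ge0,\tag{4}
$$
because the product of two positive semidefinite matrices has nonnegative trace. We apply (4) with $Y$ the product of the matrices inside a time interval, and $X,Z$ the two matrices adjacent to it. The result serves as the probability that this interval is a round of Local SGD.

**Theorem 2.1 (Decomposition).** For every protocol and every $N\ge1$, there are weights $f(I)\ge0$ on the integer intervals $I\subseteq[0,N-1]$ such that
$$
S(s,t)=\sum_{I\supseteq[s,t]}f(I)\qquad(0\le s\le t<N).
$$
There is a random Local SGD schedule in which each $I$ is a round with probability $f(I)$. Moreover, $(K-1)\big(\sum_If(I)-1\big)$ is at most the number of link uses of the protocol in these $N$ steps.

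In particular, this random schedule reproduces (3) exactly, at every step and every learning rate. For nonlinear losses we need a single schedule that approximates the mixture.

**Lemma 2.2 (Rounding).** Suppose the protocol has mixing time $\tau$. Let $N\ge2$ and $H_*=\tau\lceil\log_2N\rceil$, and assume $N\ge25H_*$. There is a deterministic schedule on $[0,N-1]$ with at most $\sum_If(I)$ rounds, each of length at most $5H_*$, whose lag profile $\Lambda'$ satisfies
$$
|\Lambda(n,u)-\Lambda'(n,u)|\le8\sqrt{NH_*}\qquad(n\le N,\ u\ge1).
$$

For periodic protocols, the decomposition reduces to one distribution.

**Proposition 2.3 (Period law).** Suppose $M_{t+p}=M_t$ for all $t$ and the protocol has a mixing time. Let $\bar S(u)=\frac1p\sum_{s=1}^pS(s,s+u)$. Then
$$
\mu(H):=H\big(\bar S(H-1)-2\bar S(H)+\bar S(H+1)\big),\qquad H=1,2,\dots,
$$
is the unique probability distribution with $\bar S(u)=\mathbb E_{H\sim\mu}(1-u/H)_+$ for all integers $u\ge0$.

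We call $\mu$ the *period law*. For a periodic Local SGD schedule, $\mu(H)$ is the fraction of steps spent in rounds of length $H$. The three results are proved in Appendix B.

## 3 Theoretical Analysis of Averaging Protocols: Reduction to Local SGD

**Notations.** Let $\Sigma(\theta)=\operatorname{Cov}_\xi[\nabla\ell(\theta;\xi)]$ and $\bar\theta_t=\frac1K\sum_k\theta_{k,t}$. The Euclidean norm is $|\cdot|$. For a map $F$, the Jacobian is $\partial F$, and $\partial^2F[X]=\sum_{i,j}X_{ij}\partial_i\partial_jF$. We fix $T>0$, assume $\eta\le1/e$ and $K\le1/\eta$, and set
$$
N=\lfloor T/\eta^2\rfloor,\qquad\iota=\log(1/\eta),\qquad\varepsilon=\eta+\eta^2\tau .
$$

### 3.1 Difficulty of Extending the Slow SDE to General Protocols

The analysis of Local SGD restarts all workers from one point in each round. A general protocol may never do this. Also, (3) is a linear calculation, and its nonlinear error is hard to control directly. Workers may spread a distance $\sqrt\varepsilon$ along a curved manifold. Expanding their gradients about the mean then leaves a remainder of order $\eta\varepsilon^{3/2}$ per step. Over $N$ steps, this bound no longer vanishes once $\tau$ reaches $\eta^{-4/3}$. We want to cover $\tau$ nearly up to $\eta^{-2}$, the length of the whole run.

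### 3.2 Approximation near the Minimizer Manifold

**Assumption 3.1.** $\mathcal L$ and $\Sigma^{1/2}$ are $C^\infty$. For a constant $G$ and every $\xi$, the map $\nabla\ell(\cdot;\xi)$ is bounded by $G$ and is $G$-Lipschitz.

**Assumption 3.2.** $\Gamma$ is a compact $C^\infty$ submanifold without boundary. It is the set of minimizers of $\mathcal L$ in some neighborhood of $\Gamma$, and $\nabla^2\mathcal L$ has rank $d-\dim\Gamma$ on $\Gamma$.

Let $\Phi(\theta)$ be the limit of the gradient flow started at $\theta$.

**Assumption 3.3.** $\zeta_0:=\Phi(\theta_0)$ exists and belongs to $\Gamma$.

This is the setting of Gu et al. (2023), with a per-sample Lipschitz condition added so that two runs can be compared on the same data. These assumptions hold throughout. The positive constants $C$ and $c_*$ may depend on $\mathcal L,\Sigma,\Gamma,G,\theta_0,T$. They do not depend on $\eta,K,B_{\rm loc},\tau$ or the protocol.

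**Theorem 3.1 (Local SGD simulates every protocol).** Consider a protocol with mixing time $\tau$, where $\varepsilon\iota^3\le c_*$. There is a deterministic Local SGD schedule, depending only on the matrices, $\tau$ and $N$, with the following properties.

1. Over $N$ steps, it has no more link uses than the protocol.
2. When it is run from $\theta_0$ with the same learning rate and minibatches, its iterates $\theta'_{k,t}$ satisfy
$$
\mathbb E\max_{t\le N,\;k\le K}|\theta_{k,t}-\theta'_{k,t}|^2\le C\,(\eta+\eta^2\tau)\log^5\frac1\eta .
$$

Theorem 3.1 of Gu et al. (2023) couples Local SGD with SGD for $O(\eta^{-1})$ steps, before their implicit biases separate. The coupling above lasts for $\Theta(\eta^{-2})$ steps, over which different protocols can move a constant distance apart. It follows from Lemma 2.2 and the next theorem, which says that the trajectory depends on the protocol essentially only through $\Lambda$.

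**Theorem 3.2 (Comparison).** Run two protocols with mixing time $\tau$ from $\theta_0$ on the same minibatches. Let $\Delta=\eta^2\max_{n\le N,\,u\ge1}|\Lambda(n,u)-\Lambda'(n,u)|$. If $\varepsilon\iota^2\le c_*$, then
$$
\mathbb E\max_{t\le N,\;k\le K}|\theta_{k,t}-\theta'_{k,t}|^2\le C(\varepsilon\iota^4+\Delta^2\iota^2).
$$

For periodic protocols we can also identify the common dynamics. Let $(\lambda_i,v_i)$ be an orthonormal eigensystem of $\nabla^2\mathcal L(\zeta)$, and put
$$
\psi_\mu(x)=\mathbb E_{H\sim\mu}\,\psi(\eta Hx),\qquad
\Psi_\mu(\zeta)=\sum_{i,j}\psi_\mu(\lambda_i+\lambda_j)\,\big(v_i^\top\Sigma(\zeta)v_j\big)\,v_iv_j^\top .
$$

**Definition 3.1 (Slow SDE with period law $\mu$).** Let $\zeta(0)=\zeta_0$ and
$$
d\zeta=\underbrace{\tfrac1{\sqrt B}\,\partial\Phi(\zeta)\Sigma^{1/2}(\zeta)\,dW_t+\tfrac1{2B}\,\partial^2\Phi(\zeta)[\Sigma(\zeta)]\,dt}_{\text{Slow SDE for SGD}}
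+\underbrace{\tfrac{K-1}{2B}\,\partial^2\Phi(\zeta)[\Psi_\mu(\zeta)]\,dt}_{\text{drift-II}},\tag{5}
$$
where $W$ is a standard Wiener process.

For $\mu=\delta_H$, this is the SDE of Gu et al. (2023), in the form given in their Appendix I.10.

**Theorem 3.3 (Slow SDE).** Consider a protocol with period $p$, mixing time $\tau\ge p$ and period law $\mu$. If $\varepsilon\iota^2\le c_*$, then for every smooth $g$ with bounded derivatives and all $C\iota/\eta\le n\le N$,
$$
\big|\mathbb E g(\bar\theta_n)-\mathbb E g(\zeta(\eta^2n))\big|\le C_g\sqrt\varepsilon\,\iota^2,
$$
where $C_g$ may also depend on $g$.

**Technical Contribution.** We follow the average of the workers' projections, $\frac1K\sum_k\Phi(\theta_{k,t})$. The gradient flow leaves this quantity unchanged, and communication changes it in proportion to the variance that communication removes. The total removed variance is $\tilde O(1)$ for every protocol. An energy estimate compares it with the variance removed in a linear system, which avoids the barrier in Section 3.1. Appendix C outlines the proof.

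### 3.3 Interpretation of the Slow SDE

By (5), each periodic protocol behaves like Local SGD that spends a fraction $\mu(H)$ of its time at period $H$. The table gives examples, which are derived in Appendix B.

| Protocol | Period law |
|---|---|
| A symmetric matrix every $H_0$ steps, with eigenvalues $\omega_i\in(-1,1)$ on $\mathbf 1^\perp$ | $\mu(nH_0)=\frac n{K-1}\sum_i(1-\omega_i^2)^2\omega_i^{2(n-1)}$, for $n\ge1$ |
| Pairwise averaging every $H_0$ steps, cycling through the directions of a hypercube with $K=2^q$ vertices | $\mu(nH_0)=\frac n{K-1}2^{(q-n-1)_+}$, for $1\le n\le q$ |
| Averaging within $K_0$ groups every $H_1$ steps and globally every $H_2$ steps, with $H_2$ a multiple of $H_1$ | $\mu=\frac{K-K_0}{K-1}\delta_{H_1}+\frac{K_0-1}{K-1}\delta_{H_2}$ |

As for Local SGD, drift-II is appreciable when $\mu$ puts mass on periods of order $1/\eta$ or longer. This includes infrequent gossip, and gossip at every step with off-diagonal weights of order $\eta$.

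**Proposition 3.4 (Classification).** As $\eta\to0$, the pointwise limits on $(0,\infty)$ of the functions $\psi_\mu$, over protocols covered by Theorem 3.3, are exactly
$$
x\mapsto\int_{[0,\infty]}\psi(\alpha x)\,\nu(d\alpha),
$$
where $\nu$ is a probability measure and $\psi(\infty)=1$. The limit determines $\nu$.

Thus the functions $\psi(\alpha\,\cdot)$ found by Gu et al. are precisely the extreme points of the set of achievable weights.

Mixtures are needed, even for one planar loss. In polar coordinates, take $\mathcal L=\frac12\lambda(\varphi)(r-1)^2$ near the unit circle, with $\lambda$ positive and nonconstant, and take $\Sigma=I$. Then drift-II equals $-\frac{K-1}{4B}\psi_\mu(2\lambda)\nabla_\Gamma\log\lambda$. Its limit determines the analytic function in Proposition 3.4 on an interval, and hence determines $\nu$. No constant period gives this drift unless $\nu$ is a point mass.

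## 4 The Effect of Communication and Disagreement on Regularization

Two means of the period law have direct interpretations. By Proposition 2.3,
$$
H_{\rm com}:=\frac1{\mathbb E_\mu[1/H]}=\frac{K-1}{\frac1p\sum_{t<p}(K-\|M_t\|_F^2)},\qquad
H_{\rm dis}:=\mathbb E_\mu[H]=1+2\sum_{u\ge1}\bar S(u).
$$

The harmonic mean measures communication. By the proof of Theorem 2.1, the protocol uses at least $(K-1)/H_{\rm com}$ links per step on average, and Local SGD attains this value.

The arithmetic mean measures disagreement. In (3), a flat direction with noise variance $\sigma^2$ has long-run average variance $\eta^2\sigma^2(K-1)(H_{\rm dis}-1)/(2B)$ across the workers. This is the sense in which we use the term consensus distance.

**Theorem 4.1.** For every period law and every $x>0$,
$$
\psi(\eta H_{\rm com}x)\ \le\ \psi_\mu(x)\ \le\ \psi(\eta H_{\rm dis}x).
$$
Both inequalities are strict unless $\mu$ is a point mass.

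*Proof.* The function $\psi(y)=1-\int_0^1e^{-yv}dv$ is strictly concave. The function $r\mapsto\psi(1/r)$ has second derivative $r^{-3}e^{-1/r}>0$. Apply Jensen's inequality to $H$ and to $1/H$. ∎

Gu et al. (2023) describe the choice of $H$ as a trade-off: longer rounds regularize more but let the iterates stray further. If that cost is measured by $H_{\rm dis}$, no periodic protocol improves on a constant period at any Hessian eigenvalue. If the cost is communication, the ranking reverses. Every nondegenerate period law then gives larger weights than a constant period with the same budget.

## 5 Discussion

**Scope of the reduction.** Random matrices that are independent of the data are covered by conditioning, on the event that their realization has mixing time $\tau$. We do not treat heterogeneous data, momentum, stale messages, or matrices chosen by inspecting the iterates. By Theorem 3.1, a method in this regime must go beyond (1) to obtain a bias that Local SGD lacks.

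**What gossip can still offer.** Link uses ignore latency and stragglers, and we treat links as bidirectional. Gossip may therefore be faster in wall-clock time. Our results also do not address large learning rates, or times much longer than $\eta^{-2}$.

## 6 Conclusions

Near a manifold of minimizers, every doubly stochastic protocol that mixes well before the end of training follows a Local SGD schedule that can be computed in advance. For periodic protocols, the whole effect of the network on the Slow SDE is one distribution of synchronization periods. We do not claim that our error bounds are optimal. Theorem 4.1 orders the weights in the drift and does not order test accuracies. Which period law generalizes best for a given model remains to be understood.

## References

- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
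- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- T. Dimlioglu, K. Topollai, A. Choromanska. Worker disagreement reveals sharp directions in Local SGD. arXiv:2605.27739, 2026.
- K. J. Falconer. Differentiation of the limit mapping in a dynamical system. J. London Math. Soc., 1983.
- X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023. arXiv:2303.01215.
- X. Gu, K. Lyu, S. Arora, J. Zhang, L. Huang. A quadratic synchronization rule for distributed deep learning. ICLR, 2024.
- G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
- H. Kunita. *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press, 1990.
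- Q. Li, C. Tai, W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. JMLR, 2019.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
- T. Lin, S. U. Stich, K. K. Patel, M. Jaggi. Don't use large mini-batches, use Local SGD. ICLR, 2020.
- G. Pólya. Remarks on characteristic functions. Proc. Berkeley Symposium, 1949.
- B. Sz.-Nagy, C. Foias. *Harmonic Analysis of Operators on Hilbert Space.* North-Holland, 1970.
- T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022.
- J. Wang, G. Joshi. Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms. JMLR, 2021.
- Z. Wang, M. Johansson. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899, 2026.
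- T. Zhu, F. He, K. Chen, M. Song, D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. ICML, 2023.

## A Additional Related Works

**Dynamics near a manifold of minimizers.** Blanc et al. (2020) and Damian et al. (2021) identified sharpness reduction by label noise. Li et al. (2022) derived the limiting diffusion of SGD from Katzenberger (1991). For Local SGD with $H=\alpha/\eta$, Gu et al. (2023) proved a weak error of $\tilde O(\eta^{1/4})$. Theorem 3.3 gives $\tilde O(\eta^{1/2})$ in this case, under our Lipschitz condition. For $H=(\alpha/\eta)^2$, Gu et al. (2024) proved an error of $O(\alpha^2)$, which we do not improve.

**Regularization by disagreement.** Zhu et al. (2023) relate one expected step of decentralized SGD to a sharpness-aware step, with the current worker covariance as an input. Wang & Johansson (2026) compute stationary variances for a fixed symmetric network in a linearized model. Dimlioglu et al. (2026) give the covariance (3) within a round of Local SGD. The effective number of neighbors of Vogels et al. (2022) is determined by a discounted sum of our kernel, and is its closest precursor. These works do not reduce general protocols to Local SGD.

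**Unified analyses.** Koloskova et al. (2020) and Wang & Joshi (2021) treat Local SGD as a special case of gossip and prove convergence rates. Theorem 3.1 gives an inclusion in the opposite direction, for trajectories.

**Borrowed tools.** The factors $I-X^\top X$ and $I-ZZ^\top$ in (4) are squared defect operators (Sz.-Nagy & Foias, 1970). Writing a convex function as a mixture of triangles is the idea behind Pólya's (1949) criterion. The "giant steps" below come from Gu et al. (2023), and the telescoping proof of weak approximation follows Li et al. (2019).

## B Proofs of the Results on Memory Kernels

**Proof of Theorem 2.1.** For $0\le t\le N-2$, let $V_t$ be the restriction of $M_t$ to $\mathbf 1^\perp$. It is a contraction. Set $V_{-1}=V_{N-1}=0$ and $\tilde S(s,t)=\|V_{t-1}\cdots V_s\|_F^2/(K-1)$. For $0\le s\le t<N$, we have $\tilde S(s,t)=S(s,t)$ and $\tilde S(-1,t)=\tilde S(s,N)=\tilde S(-1,N)=0$. Define
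$$
f([s,t])=\tilde S(s,t)-\tilde S(s,t+1)-\tilde S(s-1,t)+\tilde S(s-1,t+1).
$$
This is nonnegative by (4), with $X=V_t$, $Y=V_{t-1}\cdots V_s$ and $Z=V_{s-1}$. Its sum over the intervals containing $[s,t]$ telescopes to $S(s,t)$.

The intervals containing any given time have total weight $1$. For $0<t<N$, those ending at $t-1$ and those starting at $t$ therefore both have weight $1-S(t-1,t)$. Regard $[s,t]$ as an edge from $s$ to $t+1$. Then $f$ is a unit flow from $0$ to $N$ in an acyclic graph, so it is a convex combination of paths. Each path is a schedule.

An interval $I$ has $|I|$ points and $|I|-1$ consecutive pairs. Hence
$$
\sum_If(I)=N-\sum_{t=0}^{N-2}S(t,t+1)=1+\sum_{t=0}^{N-2}\frac{K-\|M_t\|_F^2}{K-1}.
$$
If step $t$ uses $e_t$ links, its graph has at least $K-e_t$ connected components. Each component gives a doubly stochastic block of $M_t$, and so a singular value $1$. Thus $K-\|M_t\|_F^2\le e_t$. ∎

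**Proof of Lemma 2.2.** Let $w=\lceil\sqrt{NH_*}\rceil$, so that $5H_*\le w\le N$. Partition $[0,N-1]$ into windows with lengths in $[w,2w)$.

Fix a window $\mathcal W$. Keep the intervals that lie inside it and have length at most $H_*$. Let $F(v)$ be the total weight of the kept intervals of length at least $v$.

The identity $\sum_If(I)|I\cap\mathcal W|=|\mathcal W|$ loses little when restricted to kept intervals:

- By (2), the intervals longer than $H_*$ have total weight at most $\sum_{s<N}S(s,s+H_*)\le1/N$. They contribute at most $1$.
- Every other discarded interval that meets $\mathcal W$ contains an endpoint of $\mathcal W$. These have total weight at most $2$ and contribute at most $2H_*$.

Rounding the values $F(1),\dots,F(H_*)$ down loses at most $H_*$ more. Thus
$$
0\le D:=|\mathcal W|-\sum_{v\ge1}\lfloor F(v)\rfloor\le3H_*+1\le4H_*<|\mathcal W| .
$$
Choose round lengths so that exactly $\lfloor F(v)\rfloor$ of them are at least $v$, for each $v$. There is at least one round. Lengthen one round by $D$, and tile $\mathcal W$ with these $\lfloor F(1)\rfloor$ rounds. Doing this in every window gives the stated bounds on the number and lengths of rounds.

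Fix $u\ge1$. Let $\Lambda_{\mathcal W}=\sum_{t\in\mathcal W,\,t\ge u}S(t-u,t)$ and $\Lambda^\circ=\sum_{v>u}\lfloor F(v)\rfloor$. A kept interval $I$ has $(|I|-u)_+$ points $t$ with $t-u\in I$, and $\min(|I|,u)$ other points. Theorem 2.1 gives
$$
\Lambda_{\mathcal W}\ge\sum_{v>u}F(v)\ge\Lambda^\circ,\qquad
|\mathcal W|-\Lambda_{\mathcal W}\ge\sum_{v\le u}F(v)\ge|\mathcal W|-D-\Lambda^\circ .
$$
So $\Lambda_{\mathcal W}\in[\Lambda^\circ,\Lambda^\circ+D]$. The corresponding quantity for the schedule is $\sum_i(H_i-u)_+$, summed over its round lengths in $\mathcal W$, and it lies in the same interval.

The complete windows before time $n$ therefore contribute at most $4H_*N/w$ to the difference of the profiles. The incomplete window contributes at most $2w$. The sum is at most $8\sqrt{NH_*}$. ∎

**Proof of Proposition 2.3.** Apply (4) on $\mathbf 1^\perp$ with $X=M_{s+H-1}$, $Y=M_{s+H-1,s}$ and $Z=M_{s-1}$, and average over $s=1,\dots,p$. This gives $\mu(H)\ge0$. Since $\bar S$ decays exponentially, summing its second differences twice gives $\bar S(u)=\sum_{H>u}(H-u)\mu(H)/H$. Taking $u=0$ shows that the mass is $1$. Taking second differences shows uniqueness. ∎

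**The examples.** In the first two rows of the table, $\bar S$ interpolates linearly between the values $s_n=\bar S(nH_0)$. Hence $\mu(nH_0)=n(s_{n-1}-2s_n+s_{n+1})$. The values of $(K-1)s_n$ are $\sum_i\omega_i^{2n}$ and $2^{(q-n)_+}-1$, respectively. In the third row, $\mathbf 1^\perp$ splits into subspaces of dimensions $K-K_0$ and $K_0-1$, which are erased every $H_1$ and $H_2$ steps.

**Proof of Proposition 3.4.** The laws of $\eta H$ have subsequential weak limits on the compact space $[0,\infty]$. The map $\alpha\mapsto\psi(\alpha x)$ is continuous there, so every limit has the stated form.

Conversely, suppose $\nu$ is supported on finitely many rational points $\alpha_i\in(0,\infty)$, with rational masses. Use a periodic schedule in which the number of rounds of length $\lceil\alpha_i/\eta\rceil$ is proportional to $\nu\{\alpha_i\}/\alpha_i$. Its period is $O(1/\eta)$, and the law of $\eta H$ tends to $\nu$. Such measures are dense, so a diagonal argument gives every $\nu$.

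Finally, $\psi(\alpha x)/x=\int_0^\infty e^{-xv}(1-v/\alpha)_+\,dv$. By uniqueness of Laplace transforms, the limit determines the continuous function $k(v)=\int(1-v/\alpha)_+\,\nu(d\alpha)$ for $v>0$. Its distributional second derivative is $\alpha^{-1}\nu(d\alpha)$ on $(0,\infty)$, and $k(\infty)=\nu\{\infty\}$. The remaining mass is at $0$. ∎

## C Proof Outline of Main Theorems

The workers first reach $\Gamma$ by following the gradient flow (Lemma D.1). We then divide time into blocks slightly longer than $\tau+1/\eta$. During any two consecutive blocks, all workers remain in a ball of radius $O(\rho)$, where $\rho=\tilde O(\sqrt\varepsilon)$ (Lemma D.2).

In this ball, the variance removed by communication agrees with that of a linear system up to $O(\rho^3)$ (Lemma D.3). The first block erases the initial disagreement of the linear system. The mean displacement during the second block therefore depends on the protocol only through $\Lambda$ (Lemma D.5). Summation by parts over the $\tilde O(\rho^{-2})$ blocks gives the theorems.

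## D Proof Details of Main Theorems

### D.1 Additional Notations

**Geometry.** Normalize $\mathcal L=0$ on $\Gamma$. For $c\in\Gamma$, let $A(c)=\nabla^2\mathcal L(c)$ and $Q(c)=I-\eta A(c)$, and let $P(c)$ be the orthogonal projection onto $\ker A(c)$.

We use the following standard facts (Falconer, 1983; Li et al., 2022; Gu et al., 2023, Appendices I.2–I.4). There are $\delta,\kappa>0$ such that, within distance $2\delta$ of $\Gamma$, the map $\Phi$ is smooth, takes values in $\Gamma$, and
$$
\partial\Phi\,\nabla\mathcal L=0,\qquad|\nabla\mathcal L|^2\ge\kappa\mathcal L,\qquad\mathcal L(\theta)\ge\kappa|\theta-\Phi(\theta)|^2.\tag{6}
$$
On $\Gamma$ we have $\partial\Phi=P$, and the nonzero eigenvalues of $A$ lie in $[\kappa,G]$.

Multiply $\Phi$ by a smooth cutoff that equals $1$ within distance $\delta$ of $\Gamma$ and is supported within distance $2\delta$. Extend functions on $\Gamma$ to $\mathbb R^d$ by composing with the original $\Phi$ and applying this cutoff. Their $C^m$ norms refer to these extensions.

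**Scales.** For a large constant $C_0\ge1$, set
$$
t_0=\lceil C_0\iota/\eta\rceil,\quad b=\lceil C_0(\tau+1/\eta)\iota\rceil,\quad t_j=t_0+jb,\quad h=\eta^2b,\quad\rho=\sqrt{h\iota}.
$$
Thus $\eta\iota^2\le\rho^2=\Theta(\varepsilon\iota^2)$, and a small $c_*$ makes $\rho$ and $\eta$ small. Choose $C_0$ so that $(1-\kappa\eta)^b\le\eta^{20}$ and
$$
\|M_{t,s}-J\|_2\le\eta^{20}\quad\text{whenever }t-s\ge b.\tag{7}
$$
Let $c_j=\Phi(\bar\theta_{t_j})$ if $\bar\theta_{t_j}$ is within $\delta$ of $\Gamma$, and $c_j=\zeta_0$ otherwise.

**Workers.** Let $z_{k,t}(\theta)$ be the gradient of minibatch $(k,t)$ at $\theta$, minus $\nabla\mathcal L(\theta)$. It is centered, bounded and Lipschitz. Let $\mathcal F_t$ be generated by the samples before step $t$. Put
$$
\theta^+_{k,t}=\theta_{k,t}-\eta g_{k,t},\qquad v_{k,t}=\sum_l(M_t)_{kl}\,|\theta^+_{l,t}-\theta_{k,t+1}|^2 .
$$
For a family $x=(x_k)$ indexed by the workers, a bar denotes the average over $k$. The matrices $M_t$ act on the worker index and $Q$ acts on $\mathbb R^d$, so their actions commute. By Taylor's theorem at $\theta_{k,t+1}$, any $F$ with bounded second derivatives on the convex hull of the points $\theta^+_{l,t}$ satisfies
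$$
F(\theta_{k,t+1})=\sum_l(M_t)_{kl}F(\theta^+_{l,t})+O(v_{k,t}).\tag{8}
$$

Let $\operatorname{Cov}(x)=\frac1K\sum_k(x_k-\bar x)(x_k-\bar x)^\top$. The variance removed at step $t$ is
$$
D_t(x):=\operatorname{Cov}(x)-\operatorname{Cov}(M_tx)=\frac1K\sum_{k,l}(M_t)_{kl}\big(x_l-(M_tx)_k\big)\big(x_l-(M_tx)_k\big)^\top .
$$
In particular, $\operatorname{tr}D_t(\theta_t^+)=\bar v_t$, and
$$
\operatorname{tr}D_t(x)=\overline{|x|^2}-\overline{|M_tx|^2}=\frac1{2K}\sum_{k,l,l'}(M_t)_{kl}(M_t)_{kl'}|x_l-x_{l'}|^2.\tag{9}
$$

**The good event.** By the Azuma–Hoeffding inequality, martingale differences with $|X_s|\le a_s$ satisfy $|\sum_sX_s|\le C(\iota\sum_sa_s^2)^{1/2}$ outside an event of probability $\eta^{200}$. When the bound on $X_s$ holds only on an $\mathcal F_s$-measurable event, such as the workers being in a given ball, we first multiply $X_s$ by the indicator of that event.

We use this inequality $O(KN)$ times. Let $\Omega$ be the event that all these bounds hold, so that $\mathbb P(\Omega^c)\le\eta^{100}$. Every variable whose moments we estimate is deterministically $O(\eta^{-10})$. A bound on $\Omega$ therefore gives the same bound in $L^2$, up to a negligible $O(\eta^{40})$.

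### D.2 Phase 1: Reaching the Manifold

Let $\gamma_t$ be the gradient flow from $\theta_0$ at time $\eta t$. By (6), $|\gamma_t-\zeta_0|\le Ce^{-\kappa\eta t/2}$. We may therefore assume $|\gamma_{t_0}-\zeta_0|\le\eta$.

**Lemma D.1.** On $\Omega$, $|\theta_{k,t}-\gamma_t|\le C\sqrt\eta\,\iota$ for all $k$ and all $t\le t_0$.

*Proof.* Let $e_{k,t}=\theta_{k,t}-\gamma_t$. As long as $\max_k|e_{k,t}|\le1$,
$$
e_{t+1}=M_t\Big[(I-\eta\nabla^2\mathcal L(\gamma_t))e_t-\eta z_t(\theta_t)+O\big(\eta\max_k|e_{k,t}|^2+\eta^2\big)\Big].
$$
Since $A(\zeta_0)\succeq0$, we have $\|I-\eta\nabla^2\mathcal L(\gamma_t)\|_2\le1+C\eta e^{-\kappa\eta t/2}$. Products of these matrices are thus uniformly bounded. Unrolling and applying Azuma–Hoeffding gives
$$
\max_k|e_{k,t}|\le C\sqrt\eta\,\iota+C\iota\max_{s<t,\,k}|e_{k,s}|^2 .
$$
The claim follows by induction, because $\sqrt\eta\,\iota^2$ is small. ∎

### D.3 Phase 2: The Workers Stay Together

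**Lemma D.2.** On $\Omega$, for all $j\ge0$, all $t_j\le t\le\min(t_{j+2},N)$ and all $k$,
$$
|\theta_{k,t}-c_j|\le C\rho,\qquad
\sum_{s=t_j}^{t-1}(M_{t,s+1}v_s)_k\le C\rho^2,\qquad
\sum_{s=t_j}^{t-1}\Big(\bar v_s+\eta\,\overline{|\nabla\mathcal L(\theta_s)|^2}\Big)\le C\rho^2 .
$$

*Proof.* We induct on $j$, with the hypothesis $\max_k|\theta_{k,t_j}-c_j|\le R:=C_2\rho$. Lemma D.1 gives the case $j=0$ for large $C_2\ge1$. The other constants in this proof do not depend on $C_2$.

*Step 1: bounds within two blocks.* Write $c=c_j$ and $V(\theta)=|\Phi(\theta)-c|^2+\mathcal L(\theta)$. Then $V(c)=0$, $\nabla V(c)=0$ and $\nabla^2V(c)=2P+A\succ0$. By compactness, there is a ball about $c$ of fixed radius on which $2\kappa'I\preceq\nabla^2V\preceq CI$, for a fixed $\kappa'>0$. By (6), $\langle\nabla V,\nabla\mathcal L\rangle=|\nabla\mathcal L|^2$ there.

Suppose all workers are within $C_1R$ of $c$ at times $t_j,\dots,t-1$. For $s$ in this range, strong convexity and Taylor's theorem give
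$$
V(\theta_{k,s+1})+\kappa'v_{k,s}\le\sum_l(M_s)_{kl}\Big[V-\eta|\nabla\mathcal L|^2-\eta\langle\nabla V,z_{l,s}\rangle\Big](\theta_{l,s})+C\eta^2 .
$$
Iterate this inequality from $t_j$ to $t$. The noise terms are martingale differences of size at most $CC_1\eta R$, so their sum is at most $CC_1R\rho$. Hence
$$
V(\theta_{k,t})+\kappa'\sum_s(M_{t,s+1}v_s)_k+\eta\sum_s\big(M_{t,s}|\nabla\mathcal L(\theta_s)|^2\big)_k\le C(1+C_1)R^2.\tag{10}
$$
Since $V(\theta)\ge\kappa'|\theta-c|^2$, a large fixed $C_1$ gives $|\theta_{k,t}-c|\le C_1R$. By induction on $t$, this bound and (10) hold throughout the two blocks. They give the first two claims, and averaging (10) over $k$ gives the third.

*Step 2: recovering the hypothesis at $t=t_{j+1}\le N$.* By (6),
$$
\Phi(\theta^+_{k,s})=\Phi(\theta_{k,s})-\eta\,(\partial\Phi\,z_{k,s})(\theta_{k,s})+O(\eta^2).
$$
Combine this with (8) and iterate. Using (7), (10) and Azuma–Hoeffding, we obtain
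$$
\Phi(\theta_{k,t})=\overline{\Phi(\theta_{t_j})}+O(\rho+R^2).\tag{11}
$$
On the ball of radius $C_1R+\eta G$ about $c$, we have $\nabla^2\mathcal L\succeq-CR\,I$. Together with (6), this gives
$$
\mathcal L(\theta_{k,s+1})\le\sum_l(M_s)_{kl}\Big[(1-\kappa\eta)\mathcal L-\eta\langle\nabla\mathcal L,z_{l,s}\rangle\Big](\theta_{l,s})+C\eta^2+CR\,v_{k,s}.
$$
After iteration, the noise term from step $s$ has size at most $C\eta R(1-\kappa\eta)^{t-1-s}$. Therefore
$$
\mathcal L(\theta_{k,t})\le C\big(\eta+R\sqrt{\eta\iota}+R^3\big)\le C(R\rho+R^3).
$$
By (6) and (11), all workers are within $C(\sqrt{R\rho}+R^{3/2})$ of $\Phi(\theta_{1,t})\in\Gamma$. The same holds for their mean and, since $\Phi$ is Lipschitz and fixes $\Gamma$, for $c_{j+1}$. Thus
$$
|\theta_{k,t}-c_{j+1}|\le CR\,(C_2^{-1/2}+R^{1/2})\le R,
$$
if we first take $C_2$ large and then $c_*$ small. ∎

### D.4 Comparison with a Linear System

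Fix $j\ge1$ with $t_{j+1}\le N$. Write $a=t_{j-1}$ and $c=c_{j-1}$, and evaluate $A,P,Q$ at $c$. With $A^\dagger$ the pseudoinverse, define the local coordinates
$$
w(\theta)=P(\Phi(\theta)-c)+A^\dagger\nabla\mathcal L(\theta).
$$
They satisfy $w(c)=0$ and $\partial w(c)=I$. Consider the linear system
$$
x_{k,a}=w(\theta_{k,a}),\qquad x^+_{k,t}=Qx_{k,t}-\eta z_{k,t}(c),\qquad x_{t+1}=M_tx_t^+ .
$$

**Lemma D.3.** On $\Omega$, $\operatorname{Cov}(\theta_t)=\operatorname{Cov}(x_t)+O(\rho^3)$ for $a\le t\le t_{j+1}$, and
$$
\sum_{t=a}^{t_{j+1}-1}\|D_t(\theta^+_t)-D_t(x^+_t)\|_F\le C\rho^3 .
$$

*Proof.* By (6), $\partial w\,\nabla\mathcal L=Aw+q$, where $q=A^\dagger(\nabla^2\mathcal L-A)\nabla\mathcal L$. The vector $q_{k,t}=q(\theta_{k,t})$ lies in the range of $A$, and Lemma D.2 gives
$$
|q_{k,t}|\le C\rho\,|\nabla\mathcal L(\theta_{k,t})|\le C\rho^2 .
$$
Set $e_t=w(\theta_t)-x_t$ and $e_t^+=w(\theta_t^+)-x_t^+$. Then $e_a=0$, and Taylor's theorem and (8) give
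$$
e_t^+=Qe_t-\eta q_t-\eta y_t+O(\eta^2),\qquad e_{t+1}=M_te_t^++O(v_t).\tag{12}
$$
Here $y_{k,t}=(\partial w\,z_{k,t})(\theta_{k,t})-z_{k,t}(c)$ is centered given $\mathcal F_t$ and is $O(\rho)$.

*Step 1: a uniform bound.* Unroll (12) and bound its four sources of error.

- The terms in $q$ sum to $O(\rho^2)$, since $Q$ contracts the range of $A$ by the factor $1-\kappa\eta$.
- The terms in $y$ sum to $O(\eta\rho\sqrt{b\iota})=O(\rho^2)$, by Azuma–Hoeffding.
- The $O(\eta^2)$ terms sum to $O(h)$.
- The terms in $v$ sum to $O(\rho^2)$, by Lemma D.2.

Hence $|e_{k,t}|\le C\rho^2$. Since $w(\theta)=\theta-c+O(|\theta-c|^2)$, we get $x_{k,t}=\theta_{k,t}-c+O(\rho^2)$. This proves the first claim.

*Step 2: an energy bound.* Split vectors into their components in the kernel and the range of $A$. Convexity of the square on the second component gives $|Qe-\eta q|^2\le|e|^2+\eta|q|^2/\kappa$. So, for each worker,
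$$
|e_t^+|^2\le|e_t|^2+C\eta|q_t|^2-2\eta\langle Qe_t-\eta q_t,y_t\rangle+C\eta^2\rho^2 .
$$
By (9), (12) and Step 1,
$$
\overline{|e_{t+1}|^2}\le\overline{|e_t^+|^2}-\operatorname{tr}D_t(e_t^+)+C\rho^2\bar v_t .
$$
Average the first inequality over the workers, insert it in the second, and sum over $t$. The martingale differences have size $O(\eta\rho^3)$, so their sum is $O(\rho^4)$. Lemma D.2 gives $\eta\sum_t\overline{|q_t|^2}\le C\rho^4$ and $\rho^2\sum_t\bar v_t\le C\rho^4$. Hence $\sum_t\operatorname{tr}D_t(e^+_t)\le C\rho^4$.

*Step 3: returning to the original coordinates.* The map $\theta\mapsto\theta-w(\theta)$ is $O(\rho)$-Lipschitz on a ball of radius $O(\rho)$ about $c$. By (9), $\operatorname{tr}D_t(\theta_t^+-w(\theta_t^+))\le C\rho^2\bar v_t$. With Step 2, the numbers $d_t=\operatorname{tr}D_t(\theta_t^+-x_t^+)$ therefore sum to $O(\rho^4)$. The Cauchy–Schwarz inequality gives
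$$
\sum_t\|D_t(\theta_t^+)-D_t(x_t^+)\|_F\le\sum_t\big(2\sqrt{\bar v_td_t}+d_t\big)\le C\rho^3 .\qquad∎
$$

### D.5 The Displacement over One Block

For $c\in\Gamma$ and $u\ge1$, define
$$
\Xi_u=Q^{u-1}\Sigma Q^{u-1}-Q^u\Sigma Q^u,\qquad
\mathcal A_n=\frac{\eta^2}{2B}\,\partial^2\Phi\Big[n\Sigma+(K-1)\sum_{u\ge1}\Lambda(n,u)\,\Xi_u\Big],
$$
with all factors evaluated at $c$. The drift and the noise of block $j$ are
$$
\beta_j=\mathcal A_{t_{j+1}}-\mathcal A_{t_j},\qquad Z_j(c)=-\frac\eta K\sum_{t=t_j}^{t_{j+1}-1}\sum_kP(c)z_{k,t}(c).
$$

**Lemma D.4.** $\sum_{u\ge1}\|\Xi_u\|_{C^2}\le C$, and hence $\|\beta_j\|_{C^2}\le Ch$. Also, $\sup_{v\ge0}\|e^{-vA}\|_{C^m}<\infty$ for every $m$.

*Proof.* Fix a contour around $[\kappa,G]$ in the half-plane $\operatorname{Re}z\ge\kappa/2$. For small $\eta$, we have $|1-\eta z|\le e^{-\kappa\eta/4}$ on it. In the formula
$$
Q^u-P=\frac1{2\pi i}\oint(1-\eta z)^u(z-A)^{-1}dz,
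$$
derivatives in $c$ affect only the resolvent. So $Q^u-P$ and $AQ^u$ have $C^2$ norm $O(e^{-\kappa\eta u/4})$. Since
$$
\Xi_u=\eta\,Q^{u-1}(A\Sigma+\Sigma A-\eta A\Sigma A)\,Q^{u-1},
$$
we get $\|\Xi_u\|_{C^2}\le C\eta e^{-\kappa\eta u/4}$, which sums to $O(1)$. The bound on $\beta_j$ follows from $0\le S\le1$ and $K\le B$. For the last claim, replace $(1-\eta z)^u$ by $e^{-vz}$. ∎

**Lemma D.5.** For $j\ge1$ with $t_{j+1}\le N$,
$$
c_{j+1}-c_j=Z_j(c_j)+\beta_j(c_j)+m_j+r_j,
$$
where $m_j$ is $\mathcal F_{t_{j+1}}$-measurable, $\mathbb E[m_j\mid\mathcal F_{t_{j-1}}]=0$, $\|m_j\|_{L^2}\le C\rho^2$ and $\|r_j\|_{L^2}\le C\rho^3$.

*Proof.* We keep the notation of Section D.4. Let $\phi_t=\overline{\Phi(\theta_t)}$, and let
$$
n_t=-\frac\eta K\sum_k(\partial\Phi\,z_{k,t})(\theta_{k,t}),\qquad\Pi_t=\frac{\eta^2}K\sum_kz_{k,t}(c)z_{k,t}(c)^\top .
$$
Work first on $\Omega$. Expand the gradient step about $\theta_{k,t}$, using (6) and $g_{k,t}=z_{k,t}(c)+O(\rho)$. Expand the averaging step about $\theta_{k,t+1}$, where the linear terms cancel. This gives
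$$
\phi_{t+1}-\phi_t=n_t+\tfrac12\partial^2\Phi(c)\big[\Pi_t-D_t(\theta_t^+)\big]+O(\eta^2\rho+\rho\bar v_t).
$$
Expanding about $\bar\theta_t$ also gives $\phi_t=\Phi(\bar\theta_t)+\frac12\partial^2\Phi(c)[\operatorname{Cov}(\theta_t)]+O(\rho^3)$. Sum over $t_j\le t<t_{j+1}$ and apply Lemmas D.2 and D.3:
$$
c_{j+1}-c_j=\sum_tn_t+\tfrac12\partial^2\Phi(c)[Y]+O(\rho^3),\tag{13}
$$
where
$$
\begin{aligned}
Y&=\sum_t\big(\Pi_t-D_t(x_t^+)\big)-\operatorname{Cov}(x_{t_{j+1}})+\operatorname{Cov}(x_{t_j})\\
&=\sum_t\big(\Pi_t-\operatorname{Cov}(x_t^+)+\operatorname{Cov}(x_t)\big).
\end{aligned}
$$
The first expression is $O(\rho^2)$ on $\Omega$. Thus $\|Y\|_{L^2}\le C\rho^2$, and (13) holds in $L^2$.

We now compute conditional expectations on the whole probability space. Given $\mathcal F_a$, the vectors $z_{k,t}(c)$ with $t\ge a$ are independent and centered, with covariance $\Sigma/B_{\rm loc}$. Hence
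$$
\mathbb E\big[\Pi_t-\operatorname{Cov}(x_t^+)\mid\mathcal F_t\big]=\frac{\eta^2}B\Sigma-Q\operatorname{Cov}(x_t)Q .
$$
Moreover,
$$
(I-J)x_t=Q^{t-a}(M_{t,a}-J)x_a-\eta\sum_{s=a}^{t-1}Q^{t-1-s}(M_{t,s}-J)z_s(c).
$$
For $t\ge t_j$, (7) makes the initial term negligible, and likewise all lags greater than $t-a$. Therefore
$$
\mathbb E[\operatorname{Cov}(x_t)\mid\mathcal F_a]=\frac{\eta^2(K-1)}B\sum_{u=1}^tS(t-u,t)\,Q^{u-1}\Sigma Q^{u-1}+O(\eta^{20}).
$$
It follows that $\frac12\partial^2\Phi(c)\big[\mathbb E[Y\mid\mathcal F_a]\big]=\beta_j(c)+O(\eta^{18})$. Set
$$
m_j=\Big(\sum_tn_t-Z_j(c_j)\Big)+\tfrac12\partial^2\Phi(c)\big[Y-\mathbb E[Y\mid\mathcal F_a]\big].
$$
The first part is a sum of $b$ martingale differences, each of $L^2$ norm $O(\eta\rho)$ by Lemma D.2. Its norm is thus $O(\sqrt h\,\rho)$, and $m_j$ has the stated properties. Finally, replacing $\beta_j(c_{j-1})$ by $\beta_j(c_j)$ costs $O(h\rho)=O(\rho^3)$ in $L^2$. ∎

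There are at most $T/h$ blocks. The even-indexed and odd-indexed $m_j$ each form a martingale difference sequence. Doob's inequality therefore gives
$$
\Big\|\max_j\Big|\sum_{1\le i<j}(m_i+r_i)\Big|\Big\|_{L^2}\le C\Big(\frac{\rho^2}{\sqrt h}+\frac{\rho^3}h\Big)\le C\rho\iota.\tag{14}
$$
Here and below, maxima are over $j\ge1$ with $t_j\le N$.

Two protocols may have quite different drifts in a single block. The next lemma shows that only the cumulative difference matters.

**Lemma D.6.** If $F_1,F_2,\dots$ are deterministic functions on $\Gamma$ with $\|F_i\|_{C^2}\le\Delta$, then
$$
\Big\|\max_j\Big|\sum_{1\le i<j}(F_{i+1}-F_i)(c_i)\Big|\Big\|_{L^2}\le C\Delta\iota .
$$

*Proof.* The sum equals
$$
F_j(c_j)-F_1(c_1)-\sum_{1\le i<j}\big[F_{i+1}(c_{i+1})-F_{i+1}(c_i)\big].
$$
By Lemmas D.2 and D.5, each bracket is $\partial F_{i+1}(c_i)Z_i(c_i)$ plus an error of $L^2$ norm $O(\Delta\rho^2)$. The errors sum to $O(\Delta\rho^2/h)=O(\Delta\iota)$. The leading terms are martingale differences of norm $O(\Delta\sqrt h)$, so Doob's inequality bounds their contribution by $O(\Delta)$. ∎

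### D.6 Proof of Theorems 3.1 and 3.2

**Proof of Theorem 3.2.** Use the same blocks for both protocols, and mark the second protocol by primes. Lemmas D.1 and D.2 give $\|c_1-c_1'\|_{L^2}\le C\rho$. Subtract the two expansions in Lemma D.5 and sum. Apart from $c_1-c_1'$ and the remainders controlled by (14), the difference $c_j-c'_j$ equals
$$
\sum_{i<j}\big[Z_i(c_i)-Z_i(c_i')\big]+\sum_{i<j}\big[\beta_i(c_i)-\beta_i(c_i')\big]+\sum_{i<j}(\beta_i-\beta_i')(c_i').
$$

Let $E_j=\mathbb E\max_{1\le i\le j}|c_i-c'_i|^2$. We bound the three sums in turn.

- The first is a martingale. By the Lipschitz assumption, its $i$-th increment has second moment at most $ChE_i$.
- The $i$-th term of the second is at most $Ch|c_i-c_i'|$, by Lemma D.4.
- For the third, apply Lemma D.6 to the second run with $F_i=\mathcal A_{t_i}-\mathcal A'_{t_i}$. Lemma D.4 gives $\|F_i\|_{C^2}\le C\Delta$.

The inequalities of Doob and Cauchy–Schwarz now give
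$$
E_j\le Ch\sum_{i<j}E_i+C\iota^2(\rho^2+\Delta^2).
$$
Since $jh\le T$, Gronwall's inequality yields $E_j\le C\iota^2(\rho^2+\Delta^2)$.

On the good events, each worker is within $C\rho$ of the current $c_j$ or $c_j'$ after time $t_1$. Before $t_1$, Lemmas D.1 and D.2 keep the two runs within $C\rho$ of each other. The theorem follows from $\rho^2=O(\varepsilon\iota^2)$. ∎

**Proof of Theorem 3.1.** For small $c_*$ we have $N\ge25H_*$. Take the schedule of Lemma 2.2, and set $M'_t=J$ for $t\ge N$.

It has at most $\sum_If(I)$ rounds. By Theorem 2.1, the synchronizations between its rounds use no more links than the protocol. A synchronization after the last round can be omitted, since by Lemma D.2 this changes the final iterates by $O(\rho)$.

Both protocols have mixing time $5H_*=O(\tau\iota)$, and
$$
\Delta\le8\eta^2\sqrt{NH_*}=O(\sqrt{\varepsilon\iota}).
$$
Apply Theorem 3.2 with this mixing time, decreasing $c_*$ if necessary. Its bound becomes $O(\varepsilon\iota^5)$. ∎

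### D.7 Proof of Theorem 3.3

*Step 1: regularity.* The identity $\psi(y)=1-\int_0^1e^{-yv}dv$ gives
$$
\Psi_\mu=\Sigma-\mathbb E_\mu\frac1H\int_0^He^{-\eta vA}\,\Sigma\,e^{-\eta vA}\,dv .
$$
By Lemma D.4, the coefficients of (5) have derivatives of every order bounded uniformly in $\mu,\eta,K$ and $B_{\rm loc}$.

The Slow SDE for SGD preserves $\Gamma$ (Li et al., 2022; Gu et al., 2023, Appendix I.10). Differentiating $\Phi\circ\Phi=\Phi$ twice gives $(I-P)\partial^2\Phi[X]=\partial^2\Phi[PXP]$ on $\Gamma$. Since $P\Psi_\mu P=0$, drift-II is tangent to $\Gamma$. So (5) also preserves $\Gamma$.

Let $a_\mu$ be the drift of (5), and let $\mathcal GU=\partial U\,a_\mu+\frac1{2B}\partial^2U[P\Sigma P]$ be its generator. For an SDE with bounded smooth coefficients, the function $U(s,c)=\mathbb E[g(\zeta(s))\mid\zeta(0)=c]$ solves $\partial_sU=\mathcal GU$. Its spatial derivatives on $[0,T]$ are bounded in terms of those of $g$ and of the coefficients (Kunita, 1990).

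*Step 2: the cumulative drift.* Define $\tilde a$ as $a_\mu$, with $\Psi_\mu$ replaced by
$$
\sum_{u\ge1}\bar S(u)\,\Xi_u=\Sigma-\mathbb E_\mu\frac1H\sum_{u=0}^{H-1}Q^u\Sigma Q^u .
$$
The equality follows from Proposition 2.3 and summation by parts. We have $\sup_{v\ge0}\|Q^{\lfloor v\rfloor}-e^{-\eta vA}\|_2=O(\eta)$, so $|\tilde a-a_\mu|=O(\eta)$.

Periodicity and (2) give
$$
|\Lambda(n,u)-n\bar S(u)|\le p+u\bar S(u)\le2\tau .
$$
By Lemma D.4, the functions $F_i=\mathcal A_{t_i}-\eta^2t_i\tilde a$ thus satisfy $\|F_i\|_{C^2}\le C\varepsilon$. Also, $F_{i+1}-F_i=\beta_i-h\tilde a$.

*Step 3: telescoping.* Let $t_j\le n<t_{j+1}$. If $j=0$, both expectations in the theorem equal $g(\zeta_0)+O(\rho)$. Otherwise, put $U_i=U(\eta^2(n-t_i),\cdot)$ for $1\le i\le j$. Lemmas D.1 and D.2 give
$$
\mathbb EU_1(c_1)=\mathbb Eg(\zeta(\eta^2n))+O(\rho),\qquad\mathbb EU_j(c_j)=\mathbb Eg(\bar\theta_n)+O(\rho).
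$$

Expand $U_{i+1}(c_{i+1})$ to second order about $c_i$, using Lemma D.5. The cubic remainder has expectation $O(\rho^3)$. Given $\mathcal F_{t_i}$, the vector $Z_i(c_i)$ is centered with covariance $\frac hBP\Sigma P$. The other parts of the increment are $O(\rho^2)$ in $L^2$, so they change the quadratic term by $O(\rho^3)$. The linear term in $m_i$ is
$$
\mathbb E[\partial U_{i+1}(c_i)m_i]=\mathbb E\big[(\partial U_{i+1}(c_i)-\partial U_{i+1}(c_{i-1}))\,m_i\big]=O(\rho^3).
$$
Since $U_i=U_{i+1}+h\mathcal GU_{i+1}+O(h^2)$ on $\Gamma$, we obtain
$$
\mathbb E[U_{i+1}(c_{i+1})-U_i(c_i)]=\mathbb E\big[\partial U_{i+1}(c_i)\,(F_{i+1}-F_i)(c_i)\big]+O(\rho^3).
$$

The function inside the last expectation equals $\partial U_{i+1}F_{i+1}-\partial U_iF_i+O(h\varepsilon)$. Sum over $i$ and apply Lemma D.6 to the functions $\partial U_iF_i$. The total error is
$$
O(\rho+\rho^3/h+\varepsilon\iota)=O(\sqrt\varepsilon\,\iota^2).\qquad∎
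$$
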